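\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\G}{\mathrm{G}}
\newcommand{\V}{\mathrm{V}}
\newcommand{\MG}{\bar{M}_{\mathrm{G}}}
\newcommand{\SG}{S^2_{\mathrm{G}}}
\newcommand{\Nopt}{\mathrm{N}^\ast_{\mathrm{G}}}

\title{A Short Proof of the Minimum Controlled Vertex Theorem for
Structurally Observable Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a digraph with at least one marked vertex, Zhu, Lu, Ho and Cao
determined how many vertices must have their in-neighbors modified to
obtain a structurally observable graph (SOG). This paper gives a short,
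self-contained proof of their formula. The formula counts the minimal
nonempty sets of unmarked vertices that contain the unique in-neighbor of
no outside vertex. These sets are disjoint, which gives the lower bound,
and one greedy listing of the vertices attains it. Acyclic and cyclic
digraphs are treated together, without matchings or a classification of
components. The proof also yields an optimal modification in linear time.
\end{abstract}

\section{Introduction}
Let $n$ agents, of which the first $h$ carry sensors, evolve according to
\begin{equation}\label{equ-system}
\left\{\begin{aligned}
&x_i[k+1]=f_i\big((x_\alpha[k])_{\alpha\in\mathbf{N}_i}\big),
 &&1\le i\le n,\\
&y_j[k]=x_j[k], &&1\le j\le h.
\end{aligned}\right.
\end{equation}
The variables range over a fixed set that contains two distinct elements
$0$ and $1$, such as $\{0,1\}$, a finite field or $\mathbb{R}$. The
{\em interaction digraph} $\G=(\V,\mathrm{E})$ has vertices
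$v_1,\dots,v_n$ and an arc $(v_\alpha,v_i)$ for each
$\alpha\in\mathbf{N}_i$. The vertices $v_1,\dots,v_h$ are {\em marked},
and the others are {\em simple}.

\begin{definition}
System (\ref{equ-system}) is observable if distinct initial states always
produce distinct output sequences.
\end{definition}

\subsection{Background and Motivations}
Weiss and Margaliot \cite{wm1} characterized the observable conjunctive
Boolean networks by two properties of $\G$, recalled below as $P_1$ and
$P_2$, and found the fewest sensors that enforce them. The same properties
are sufficient for all Boolean networks \cite{wm2}. Instead of adding
sensors, one can {\em control} some vertices, that is, replace their
in-neighbor sets. Zhu {\em et al.} \cite{pinning} did so by a greedy
procedure, without minimizing the number of controlled vertices.

The minimum was found by Zhu, Lu, Ho and Cao \cite[Theorem~6]{source}. For
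$h\ge1$, it equals
\begin{equation}\label{equ-formula}
|\MG|+|\SG|,
\end{equation}
where $\MG$ consists of the simple vertices that violate $P_1$, and $\SG$
of certain cycles that violate $P_2$. Their proof handles acyclic digraphs
through a maximum matching in an auxiliary bipartite graph, followed by
three cases. For general digraphs, it first repairs the vertices of $\MG$,
then sorts the result into eight kinds of paths and cycles, and finally
merges these while revising earlier choices. A journal version appeared as
\cite{journal}; we have not consulted its full text, and our comparisons
refer to \cite{source}. We know of no independent proof.

The many cases arise because controlling a vertex deletes its incoming
arcs, so that one repair can create a new defect. It is therefore natural
to seek an order of repairs in which no useful arc is ever deleted.

\subsection{Contributions of This Paper}
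The contributions are twofold:
\begin{itemize}
\item[(1)] Formula (\ref{equ-formula}) is proved for every finite marked
digraph with $h\ge1$, from one pigeonhole lemma and one greedy listing. No
earlier result is used, and the criterion in terms of $P_1$ and $P_2$ is
reproved on the way.
\item[(2)] For such a digraph with $m$ arcs, the listing gives an optimal
solution in time $O(n+m)$. The bounds in \cite{source} are
$O(\sqrt n\,(n+m))$ in the acyclic case and $O(nm)$ in general.
\end{itemize}

Several ingredients have precedents. Tracing unique in-neighbors back from
the sensors is Algorithm~1 of \cite{wm1}. The closest construction is
Algorithm~1 of \cite{pinning}, which appends the unvisited vertices to the
last path in arbitrary order; what we add is an order that makes this
optimal. Paths are also chained in \cite{wang} for linear structural
controllability, and rewiring a map into a single cycle is a known contest
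exercise \cite{joi}. Our hidden sets are analogous to the forts of zero
forcing \cite{forts}, and the minimal ones play the role of the root
strong components in \cite{liu}.

Section~\ref{section-example} illustrates the idea.
Section~\ref{section-SOG} characterizes SOGs, and
Section~\ref{section-minimum} proves (\ref{equ-formula}).
Section~\ref{section-application} treats a biological network, and
Section~\ref{section-conclusion} concludes.

{\bf Notations:} $|S|$ is the size of a set $S$. Digraphs are finite and
may have loops. A loop is a cycle of length one, and a cycle is also viewed
as a set of vertices. The state equal to $1$ at vertex $v$ and to $0$
elsewhere is written $e_v$.

\section{A Motivating Example}\label{section-example}
Take the Boolean network with output $y=x_1$ and update
$$(x_1,x_2,x_3)\mapsto(x_2\wedge x_3,\ x_1\vee x_3,\ x_2).$$
The initial states $(0,0,0)$ and $(0,0,1)$ give the same outputs. If $v_1$
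is made to copy $x_2$, the network is still unobservable, since $(1,0,0)$
and $(1,0,1)$ then give the same outputs. If $v_1$ is made to copy $x_3$,
the first three outputs are $x_1[0],x_3[0],x_2[0]$.

Thus a new arc should start at a vertex that is not being copied, and the
existing copies should then be followed as far as they go. The proof below
repeats this step.

\section{Structurally Observable Graphs}\label{section-SOG}
We work in the setting of \cite{source}.

\begin{assumption}\label{assumption}
The function $f_i$ is injective whenever $|\mathbf{N}_i|=1$.
\end{assumption}

\begin{definition}[see \cite{source}]
A marked digraph $\G$ is an SOG if every system (\ref{equ-system}) that has
interaction digraph $\G$ and satisfies Assumption~\ref{assumption} is
observable.
\end{definition}

If $v$ is the {\em only} in-neighbor of $u$, we call $v$ the {\em parent}
of $u$, and $u$ a {\em child} of $v$. Here $u=v$ is allowed. Each vertex
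has at most one parent.

\begin{definition}[see \cite{wm1,source}]
A simple vertex satisfies Property $P_1$ if it has a child. A cycle of
simple vertices satisfies Property $P_2$ if one of its vertices has a child
outside the cycle. A cycle in which each vertex is the parent of the next
is an observed-path-compatible cycle (OP-CC).
\end{definition}

Let $\MG$ be the set of simple vertices that violate $P_1$, and let $\SG$
be the set of OP-CCs of simple vertices that violate $P_2$.

\begin{remark}
In \cite{source}, $\MG$ is introduced as a complement in $\V$, which
literally includes the marked vertices. The examples there count only
simple vertices, as we do. This is the necessary reading, since a single
marked vertex is already an SOG.
\end{remark}

One notion covers both kinds of violation.

\begin{definition}
A {\em hidden set} is a nonempty set of simple vertices that contains all
children of its members. A {\em block} is a singleton $\{v\}$ with
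$v\in\MG$, or a cycle in $\SG$.
\end{definition}

Thus (\ref{equ-formula}) is the number of blocks.

\begin{lemma}\label{lemma-blocks}
The blocks are pairwise disjoint hidden sets. A hidden set that avoids
$\MG$ is a union of cycles in $\SG$. In particular, every hidden set
contains a block.
\end{lemma}
\begin{proof}
Blocks are hidden by definition. An OP-CC has no childless vertex, and it
is recovered from any of its vertices by repeatedly taking parents. Hence
distinct blocks are disjoint.

Let $X$ be a hidden set that avoids $\MG$. Every vertex of $X$ has a child,
all these children lie in $X$, and no two vertices share a child. Since $X$
is finite, each of its vertices has exactly one child, and passing to the
child permutes $X$. The cycles of this permutation belong to $\SG$.
\end{proof}

The equivalence of (a) and (b) below is known \cite{wm1,wm2,source}, and
the conjunctive system in the proof is taken from \cite{wm1}.

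\begin{theorem}\label{theorem-criterion}
For a marked digraph $\G$, the following are equivalent:
\begin{itemize}
\item[(a)] $\G$ is an SOG;
\item[(b)] all simple vertices satisfy $P_1$, and all cycles of simple
vertices satisfy $P_2$;
\item[(c)] $\G$ has no hidden set.
\end{itemize}
\end{theorem}
\begin{proof}
(b)$\Leftrightarrow$(c). A vertex violating $P_1$ or a cycle violating
$P_2$ forms a hidden set. Conversely, every hidden set contains such a
vertex or cycle by Lemma~\ref{lemma-blocks}.

(c)$\Rightarrow$(a). Suppose that two distinct trajectories have the same
outputs, and let $X$ be the set of vertices at which they differ at some
time. Then $X$ is a nonempty set of simple vertices. By
Assumption~\ref{assumption}, a difference at $v$ reappears one step later
at every child of $v$. Hence $X$ is hidden.

(a)$\Rightarrow$(c). Suppose that $\G$ has a hidden set, and hence a block
$B$. Let $f_i$ be $0$ if $\mathbf{N}_i=\emptyset$, the identity if
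$|\mathbf{N}_i|=1$, and otherwise the indicator that all its arguments
equal $1$. The zero state is fixed, and $e_v$ is sent to the indicator
vector of the children of $v$. For $v\in B$, this vector is zero or is
$e_u$ with $u\in B$. So the initial states $e_v$ and zero both give zero
output forever, and $\G$ is not an SOG.
\end{proof}

\section{Minimum Realization Problems}\label{section-minimum}
Fix a marked digraph $\G$.

\begin{problem}\label{problem-mark}
Turn $\G$ into an SOG by marking as few additional vertices as possible.
\end{problem}

\begin{problem}\label{problem-control}
Turn $\G$ into an SOG by modifying the in-neighbor sets of as few vertices
as possible, with the marks unchanged.
\end{problem}

The optimal value of Problem~\ref{problem-control} is denoted by $\Nopt$.

\subsection{The Solution of Problem \ref{problem-mark}}
The answer of Weiss and Margaliot \cite[Theorem~2]{wm1} is now immediate.
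It is recorded for comparison and is not needed later.

\begin{corollary}\label{corollary-mark}
The optimal value of Problem~\ref{problem-mark} is $|\MG|+|\SG|$.
\end{corollary}
\begin{proof}
Marking a set $I$ leaves exactly the hidden sets that avoid $I$. By
Lemma~\ref{lemma-blocks}, none is left if and only if $I$ meets each of the
pairwise disjoint blocks.
\end{proof}

\subsection{The Solution of Problem \ref{problem-control}}
We come to the main theorem of \cite{source}.

\begin{theorem}\label{theorem-main}
Every marked digraph $\G$ with $h\ge1$ satisfies
$$\Nopt=|\MG|+|\SG|.$$
\end{theorem}
\begin{proof}
{\em Lower bound.} Let $\hat{\G}$ be an SOG obtained from $\G$ by
controlling some vertices, and let $B$ be a block of $\G$. Since $B$ is not
hidden in $\hat{\G}$, some vertex $u_B\notin B$ has its $\hat{\G}$-parent
in $B$. Since $B$ is hidden in $\G$, the vertex $u_B$ has been controlled.
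The blocks are disjoint, so the vertices $u_B$ have distinct parents and
are themselves distinct.

{\em Upper bound.} List the vertices of $\G$ as $w_1,w_2,\dots$, choosing
each by the first of these rules that applies:
\begin{itemize}
\item[(R1)] take the parent of the last listed vertex, if it exists and is
unlisted;
\item[(R2)] take an unlisted marked vertex;
\item[(R3)] take a vertex of a block that is entirely unlisted.
\end{itemize}
Some rule applies as long as the set $U$ of unlisted vertices is nonempty.
Indeed, (R1) has priority at every step, so whenever it fails, the parents
of all listed vertices are listed. Equivalently, $U$ contains all children
of its members. If (R2) fails too, then $U$ is hidden, and it contains a
block by Lemma~\ref{lemma-blocks}.

Since $h\ge1$, the vertex $w_1$ is chosen by (R2). For each $w_i$ chosen by
(R3), control $w_{i-1}$ by making $w_i$ its only in-neighbor. Rule (R3) is
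used at most once per block, so at most $|\MG|+|\SG|$ vertices are
controlled.

In the new digraph, every simple vertex $w_i$ is the parent of $w_{i-1}$:
either $w_i$ was chosen by (R3) and we made it so, or it was chosen by (R1)
and $w_{i-1}$ was left alone. Thus the earliest member of any nonempty set
of simple vertices has a child outside that set. There is no hidden set,
and the new digraph is an SOG by Theorem~\ref{theorem-criterion}.
\end{proof}

\begin{remark}
The hypothesis $h\ge1$, also made in \cite{source}, cannot be dropped. If
$h=0$, then $\V$ is hidden whatever the arcs are.
\end{remark}

Algorithm~\ref{algorithm} carries out the listing without searching for
cycles.

\begin{algorithm}[h]
\caption{Solving Problem \ref{problem-control}.}\label{algorithm}
\begin{algorithmic}[1]
\Require A marked digraph $\G$ with $h\ge1$
\Ensure Pairs $(u,r)$, where $r$ is to be the only in-neighbor of $u$
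\For{$r\in\V$: marked ones first, then $\MG$, then the rest}
  \If{$r$ is simple and unlisted}
    \State output $(u,r)$, where $u$ is the last listed vertex
  \EndIf
  \State $v\leftarrow r$
  \While{$v$ is defined and unlisted}
    \State append $v$ to the list; $v\leftarrow$ the parent of $v$
  \EndWhile
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{corollary}
If $h\ge1$ and $\G$ has $m$ arcs, then Algorithm~\ref{algorithm} solves
Problem~\ref{problem-control} in time $O(n+m)$.
\end{corollary}
\begin{proof}
After listing $r$, the inner loop applies (R1) until it fails. Listing a
marked $r$ is (R2), and listing $r\in\MG$ is (R3). When any other unlisted
$r$ is reached, the unlisted set is hidden and avoids $\MG$. It is then a
union of blocks by Lemma~\ref{lemma-blocks}, so listing $r$ is again (R3).
The parents and $\MG$ are found in time $O(n+m)$, and each vertex is listed
once.
\end{proof}

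\section{Application to the T-LGL Survival Signal Network}
\label{section-application}
The Boolean model printed in \cite[Section~VI-B]{source} has $29$ vertices,
of which $v_3,v_5,v_6$ are marked. Writing $i$ for $v_i$, its equations
give the following relation.
\begin{center}
\begin{tabular}{c|l||c|l}
parent & children & parent & children\\\hline
1 & 1, 2, 4, 5, 22 & 12 & 25\\
2 & 3, 23 & 14 & 26, 27, 28\\
4 & 6, 24 & 15 & 16, 17\\
9 & 9, 10 & 18 & 19\\
10 & 11 & 20 & 21\\
11 & 14, 29 & &
\end{tabular}
\end{center}
Algorithm~\ref{algorithm} produces the list below, in which the choices
made by (R3) are underlined:
$$\begin{aligned}
&3,2,1,5,6,4,\underline{7},\underline{8},\underline{13},\underline{16},15,
\underline{17},\underline{19},18,\underline{21},20,\\
&\underline{22},\underline{23},\underline{24},\underline{25},12,
\underline{26},14,11,10,9,\underline{27},\underline{28},\underline{29}.
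\end{aligned}$$
Each underlined vertex becomes the only in-neighbor of the vertex before
it, and $\Nopt=15$. The value $14$ reported in \cite{source} rests on a
path through the arc $(v_{26},v_{27})$, which the printed equations do not
contain. If $v_{26}$ is taken as the parent of $v_{27}$, then
Theorem~\ref{theorem-main} also gives $14$.

\section{Conclusion}\label{section-conclusion}
The formula of Zhu, Lu, Ho and Cao counts the minimal hidden sets of a
marked digraph. Each of them needs its own controlled vertex. If some
vertex is marked, one per set is enough, because a vertex is controlled
only when it has no parent or its parent is already listed. This gives a
single proof and a single linear-time algorithm for acyclic and cyclic
digraphs.

\end{document}
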